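# SUPER-REFLEXIVITY AND THE EXACT MINIMAX RISK OF CONDITIONAL HAZARD FORECASTS FOR FUNCTIONAL ERGODIC DATA WITH EXPONENTIALLY SMALL BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional hazard function at the next covariate of a stationary ergodic sequence in an infinite-dimensional separable Banach space. Each response depends on the past only through its covariate. The covariate law is unknown, with small ball probabilities essentially at least $\exp(-C_0r^{-\gamma})$. We determine the minimax root mean integrated squared error, including its asymptotic constant, at every Fréchet smoothness $b>1$. Put $r_n=(C_0/\log n)^{1/\gamma}$. If the space is super-reflexive, the rate is $r_n^{\min(b,2)}$, and a recursive local linear estimator attains it. Otherwise the rate is $r_n$, and affine hazards are asymptotically as hard as all Lipschitz hazards. For independent data the dividing line is nontrivial type. Hence ergodic dependence changes the minimax rate exactly in the spaces of nontrivial type that are not super-reflexive.

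AMS Mathematics Subject Classification: 62G05, 62G20, 62R10, 46B07.

Key words and phrases: Conditional hazard, local linear estimate, ergodic process, minimax constant, super-reflexive space.

## 1. Introduction

Local linear smoothing is used in functional statistics because it should reduce the bias of local averaging [3]. Ergodicity is used because mixing rates are hard to verify [17]. Bassoudi, Belguerna, Daoudi and Laala [4] combine the two for the conditional hazard function. Their simulations favour the local linear method, but their bound has the same order as that of a kernel estimator. Like later work [9], it also requires assumptions on conditional small ball probabilities. This leaves two questions. Can local linear fitting improve the rate for ergodic data? Are ergodic data as informative as independent data?

For independent data, the closest result is due to Meister [21]. On a compact set with metric entropy of order $r^{-\gamma}$, he finds the minimax regression rate $(\log n)^{-b/\gamma}$ for smoothness $b\le1$. He notes the difficulty of higher smoothness and asks for sharp asymptotics. In Hilbert spaces, upper bounds for local linear and local polynomial estimators are given in [6, 11, 15], and lower bounds for particular designs in [1, 20]. For linear functionals on a Banach space, learning from independent data is known to be governed by Rademacher type, and online learning by martingale type [2, 27].

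We answer both questions for exponentially small balls, in the worst case over the unknown covariate law. Smoothness improves the Lipschitz rate if and only if the space is super-reflexive, that is, admits an equivalent uniformly convex norm. In that case no method has a better rate than local linear fitting. In every other space smoothness does not even improve the constant. On James's nonreflexive space of type 2 [14], for $b\ge2$, independent data give the rate $r_n^2$ and ergodic data give only $r_n$. Our constants also answer Meister's question in a version where the support is not prescribed.

Several tools come from online learning. These are mirror descent [27], nets built from the data stream [16], shattered trees and their prediction algorithm [19, 25], and the conversion of corrections into experts [5]. Our weights combine ideas from [8, 13]. The link between online learning and learning from general processes is studied in [10].

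Section 2 gives the model and the estimator, and Section 3 the assumptions. The results are stated and proved in Section 4. Section 5 contains examples.

## 2. Model Formulation

Let $\mathcal F$ be an infinite-dimensional separable real Banach space. Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a strictly stationary ergodic sequence in $\mathcal F\times[0,\infty)$, and let $\mu$ be the law of $X_1$. On $[0,1]$, the conditional survival function and the conditional hazard are related by
$$S^x(y)=\exp\Big(-\int_0^yh^x(v)\,dv\Big).$$
An estimator $\widehat h$ is a measurable function of $(Z_1,\dots,Z_n,X_{n+1})$ and $y$. Its risk is
$$\big(\mathbb E\|\widehat h-h^{X_{n+1}}\|_2^2\big)^{1/2},\qquad \|g\|_2^2=\int_0^1g(y)^2dy .$$
For independent data this is the usual integrated risk. We evaluate at $X_{n+1}$ because an ergodic sequence can avoid the neighbourhood of a fixed point for an arbitrarily long time.

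Suppose that we have sequential estimates $\widehat h_i=G_i(Z_1,\dots,Z_{i-1},X_i)$, $i\le n$. We then set
$$\widehat h=\frac1n\sum_{i=1}^nG_i(Z_{n-i+2},\dots,Z_n,X_{n+1}).\tag{1}$$
Convexity and stationarity give
$$\mathbb E\|\widehat h-h^{X_{n+1}}\|_2^2\le\frac1n\sum_{i=1}^n\mathbb E\|\widehat h_i-h^{X_i}\|_2^2.\tag{2}$$

By Pisier's theorem [22], a super-reflexive space $E$ has an equivalent $p$-smooth norm for some $p\in(1,2]$. A multiple $\Phi$ of its $p$-th power is continuously differentiable and satisfies
$$\Phi(0)=0,\qquad\Phi(u)\ge\|u\|^p,\qquad\Phi(u+v)\le\Phi(u)+\Phi'(u)v+C_\Phi\|v\|^p.\tag{3}$$
In a Hilbert space one may take $\Phi(u)=\|u\|^2$.

**The recursive local linear estimator.** Let $\mathcal F$ be super-reflexive, and take $\Phi$ on $E=\mathbb R\times\mathcal F$ with the maximum norm. Choose a bandwidth $h_K$ and a step $\lambda$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_J$. We keep a list of centres, initially empty. Each centre $c$ carries vectors $u_{c,1},\dots,u_{c,J}\in E$, initially zero. At time $i$:

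1. Let $c$ be the oldest centre within $h_K$ of $X_i$. If there is none, create $c=X_i$. Put $z_i=(1,(X_i-c)/h_K)$.
2. For $y\in I_k$, put $\widetilde h_i(y)=\Phi'(u_{c,k})z_i$. Let $\widehat h_i$ be $\widetilde h_i$ truncated to $[0,L_0]$, where $L_0$ bounds the hazard.
3. After observing $Y_i$, add to each $u_{c,k}$ the vector
$$\lambda\Big(\mathbb I_{I_k}(Y_i)-\int_{I_k}\mathbb I_{\{Y_i\ge y\}}\widehat h_i(y)\,dy\Big)z_i.$$

The final estimator is (1).

## 3. Assumptions and Notations

Write $\mathfrak G_{i-1}=\sigma(Z_1,\dots,Z_{i-1},X_i)$. Let $B(x,r)$ be the closed ball and $\phi_x(r)=\mu(B(x,r))$. Fix $C_0,\gamma>0$, $b\ge1$, $b'\in(0,1]$ and positive constants $L',L_0,L_1,\dots$. Put
$$\phi(r)=e^{-C_0r^{-\gamma}},\qquad r_n=(C_0/\log n)^{1/\gamma},\qquad s=\min(b,2).$$
Fix $\tau>0$ so small that $4\tau L_1\le L_0$ and, if $b>1$, $(2\tau)^{s-1}L_2\le L_1$. Fix also a function $\chi\ge0$, possibly zero, with $\chi(r)=o(r^k)$ as $r\to0$ for every $k$.

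**(H1)** For every $r>0$, $\ \mu\{x:\phi_x(r)<\phi(r)\}\le\chi(r)$.

**(H2)** The conditional law of $Y_i$ given $\mathfrak G_{i-1}$ is its conditional law given $X_i$.

**(H3)** The hazard is defined on the open $\tau$-neighbourhood of the support of $\mu$, and there:

(i) $0\le h^x(y)\le L_0$ and $|h^x(y)-h^x(y')|\le L'|y-y'|^{b'}$.

(ii) With $k=\lceil b\rceil-1$, the map $x\mapsto h^x(y)$ is $k$ times Fréchet differentiable. Its $j$-th derivative has multilinear norm at most $L_j$ for $1\le j\le k$. Its $k$-th derivative is $(b-k)$-Hölder with constant $L_{k+1}$.

Assumption (H1) concerns only the marginal law. Assumption (H2) is the usual martingale condition, corresponding to (H4)(iii) of [4]. It allows the covariates to depend on earlier responses. No mixing condition, conditional small ball condition or condition on a local design matrix is imposed.

Let $\mathcal R_n$ be the minimax risk over all stationary ergodic sequences satisfying (H1)–(H3). Let $\mathcal R_n^{\rm ind}$ be the minimax risk over the independent ones. The constants $C$ below do not depend on $n$ or on the process. A sequence is *negligible* if it is $o(r_n^k)$ for every $k$, uniformly over the model. Every negative power of $n$ is negligible.

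**Trees.** A *tree* of depth $D$ assigns to each $t\le D$ and $\sigma\in\{-1,1\}^D$ a point $z_t\in B(0,1)$ and a number $w_t$. Both may depend only on $\sigma_{<t}=(\sigma_1,\dots,\sigma_{t-1})$. The tree is *flat* if they do not depend on $\sigma$ at all. A class of functions *$\varepsilon$-shatters* the tree if, for each $\sigma$, it contains a function $g_\sigma$ with
$$\sigma_t\big(g_\sigma(z_t)-w_t\big)>\varepsilon\qquad(t\le D).$$

For $1<b\le2$ and $\rho>1$, let $\mathcal T_b(\rho)$ consist of the differentiable functions on $\{\|z\|<\rho\}$ with
$$g(0)=0,\qquad g'(0)=0,\qquad\|g'(z)-g'(z')\|\le\|z-z'\|^{b-1}.$$
For $b>2$, let it consist of the functions $\frac12Q(z,z)$, with $Q$ symmetric, bilinear and of norm at most one. Define
$$\kappa_b(\mathcal F)=\inf_{\rho>1}\ \sup\big\{\varepsilon:\ \mathcal T_b(\rho)\ \varepsilon\text{-shatters trees of every depth}\big\}.$$
These functions are bounded by $1/s$ on $B(0,1)$, so $\kappa_b(\mathcal F)\le1/s$.

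**Facts about Banach spaces.** A space has type $p$ if $\mathbb E\|\sum\epsilon_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for independent random signs $\epsilon_i$. It has *nontrivial type* if this holds for some $p>1$. Besides (3), we use the following published results.

**(B1)** A super-reflexive space is reflexive and has nontrivial type, and its dual is super-reflexive [24].

**(B2)** If $\mathcal F$ is not super-reflexive, then for all $m$ and $\delta>0$ there are $x_1,\dots,x_m\in B(0,1)$ with
$$\Big\|\sum_{i\le k}x_i-\sum_{i>k}x_i\Big\|\ge m-\delta\qquad(0\le k\le m).$$
This is the $J$-convexity theorem of James, Schäffer and Sundaresan; see [26] and [24, Chapter 11].

**(B3)** If $\mathcal F$ has no nontrivial type, it contains a $(1+\delta)$-isomorphic copy of $\ell_1^D$ for all $D$ and $\delta>0$ [18, Chapter 9].

**(B4)** If $\mathcal F$ has nontrivial type, it contains uniformly complemented Euclidean subspaces [12, 23]. Thus there is $\Gamma$ such that, for every $D$, some $z_1,\dots,z_D\in B(0,1)$ are sent to the standard basis by a linear map $A:\mathcal F\to\ell_2^D$ with $\|A\|\le\Gamma$.

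## 4. Main results

**Theorem 4.1.** *Consider the model (H1)–(H3) on an infinite-dimensional separable Banach space $\mathcal F$.*

*(i) If $\mathcal F$ is not super-reflexive, then for every $b\ge1$*
$$\mathcal R_n\sim L_1r_n.$$
*This remains true if the hazards are required to be affine in $x$ and constant in $y$.*

*(ii) If $\mathcal F$ is super-reflexive and $b>1$, then $\kappa_b(\mathcal F)>0$ and*
$$\mathcal R_n\sim\kappa_b(\mathcal F)\,L_2\,r_n^{\min(b,2)}.$$
*For $b\ge2$, the constant is $\kappa_b=1/2$ in Hilbert space and in $L^p[0,1]$, $1<p\le2$.*

**Theorem 4.2.** *Let $\mathcal F$ be super-reflexive and $b>1$, and let $p$ be as in (3). Take*
$$h_K=4r_n,\qquad J=\lceil r_n^{-3/b'}\rceil,\qquad\lambda=(r_n^5/J)^{1/(p-1)}.$$
*Then the recursive local linear estimator has risk $O(r_n^s)$, uniformly under (H1)–(H3). These choices do not depend on $b$.*

**Theorem 4.3.** *Consider the model (H1)–(H3) with $b>1$. If $\mathcal F$ has nontrivial type, then $\mathcal R_n^{\rm ind}\asymp r_n^s$. Otherwise $\mathcal R_n^{\rm ind}\sim L_1r_n$. Consequently*
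$$\mathcal R_n/\mathcal R_n^{\rm ind}\asymp(\log n)^{(s-1)/\gamma}$$
*if $\mathcal F$ has nontrivial type and is not super-reflexive. In all other cases this ratio is bounded.*

The loss of the faster rate does not require processes that change with $n$.

**Theorem 4.4.** *Suppose that $\mathcal F$ is not super-reflexive, and let $a_n\to0$. For every sequence of estimators there is one stationary absolutely regular process satisfying (H1)–(H3), with a hazard affine in $x$ and constant in $y$, whose risk exceeds $a_nr_n$ for infinitely many $n$.*

From now on $n$ is large, $J$ is as in Theorem 4.2, and $y_k$ is the midpoint of $I_k$. Thus $|h^x(y)-h^x(y_k)|\le L'r_n^3$ on $I_k$. Given sequential estimates $\widehat h_i$ with values in $[0,L_0]$, put
$$U_i(\psi)=\psi(Y_i)\mathbb I_{\{Y_i\le1\}}-\int_0^{Y_i\wedge1}\psi(y)\widehat h_i(y)\,dy.$$
For a bounded $\mathfrak G_{i-1}$-measurable function $\psi$, assumption (H2) gives
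$$\mathbb E\big(U_i(\psi)\mid\mathfrak G_{i-1}\big)=\int_0^1\psi\,S^{X_i}\,(h^{X_i}-\widehat h_i)\,dy.\tag{4}$$
We combine this with $e^{-L_0}\le S^x\le1$ and the elementary inequality
$$2(g-\widehat h)(h-\widehat h)\ge(\widehat h-h)^2-(g-h)^2.\tag{5}$$

The first five lemmas serve the upper bounds, and the last two serve the lower bounds.

**Lemma 4.5.** *Assume (H1). Fix $\delta>0$, and put $r=(1+\delta)r_n$ and $N=\lceil3\log n/\phi(r)\rceil$. Then $N/n$ is negligible. There are $N$ points of the support, called hubs, whose balls of radius $r$ leave uncovered a mass of at most $\chi(r)+n^{-3}$. The same bound holds in expectation for $N$ independent points with law $\mu$.*

*Proof.* We have $\phi(r)=n^{-\vartheta}$ with $\vartheta=(1+\delta)^{-\gamma}<1$. A point with $\phi_x(r)\ge\phi(r)$ is missed by $N$ random balls with probability at most $e^{-N\phi(r)}\le n^{-3}$. Integrate in $x$, and then fix a suitable realization. □

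The hubs are unknown to the statistician, and the sample need not contain them.

**Lemma 4.6.** *Let $E$ satisfy (3), let $f\in E^*$ with $\|f\|\le A$, and put $q=p/(p-1)$ and $\eta=(\varepsilon/2C_\Phi)^{1/(p-1)}$. Start from $u=0$. A correction replaces $u$ by $u+\eta z$, where $\|z\|\le1$ and $f(z)-\Phi'(u)z>\varepsilon$. At most $C_A\varepsilon^{-q}$ successive corrections are possible.*

*Proof.* The potential $\Phi(u)-f(u)$ starts at zero and is at least $\|u\|^p-A\|u\|\ge-A^q$. By (3), each correction lowers it by at least $\eta\varepsilon-C_\Phi\eta^p=\eta\varepsilon/2$. □

Errors of either sign can be corrected in this way, by using $z$ or $-z$.

**Lemma 4.7.** *Let $b>1$ and $\delta>0$. There are $\rho>1$, $D_0<\infty$ and a Borel procedure for predicting the values of an unknown $g\in\mathcal T_b(\rho)$ at successive points of $B(0,1)$, with the following property. If the procedure is told the sign of its error whenever the error exceeds $\kappa_b(\mathcal F)+2\delta$ in absolute value, this happens at most $D_0$ times.*

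*Proof.* Put $\varepsilon=\kappa_b(\mathcal F)+\delta$. For a class $V$, let $d(V)$ be the largest depth of a tree that it $\varepsilon$-shatters, with $d(\emptyset)=-1$. Choose $\rho$ such that $D_0=d(\mathcal T_b(\rho))$ is finite. Start with $V=\mathcal T_b(\rho)$, and at the point $z$ predict
$$w=\inf\big\{v:\ d(V\cap\{g(z)>v+\varepsilon\})<d(V)\big\}.$$

The class $V\cap\{g(z)>w+\delta+\varepsilon\}$ has smaller depth than $V$. So does $V\cap\{g(z)<w-\delta-\varepsilon\}$. Otherwise this last class and $V\cap\{g(z)>w-\delta+\varepsilon\}$ would both have depth $d(V)$. Joining their trees below the root $(z,w-\delta)$ would then give depth $d(V)+1$.

After a large error, replace $V$ by whichever of the two smaller classes contains $g$. This can happen at most $D_0$ times.

Finally, $V$ is defined by finitely many strict inequalities, and shattering a tree involves finitely many continuous functions. Each condition $d(\cdot)\ge j$ is therefore open in the points and thresholds involved, and $w$ is Borel. □

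The corrections in these two lemmas require knowledge of the hazard. The next lemma removes that requirement.

A *rule* is a Borel procedure which, at time $i$, reads $X_i$ and outputs a function $g_i:[0,1]\to[0,L_0]$. It may then receive a *message* of $\lceil r_n^{-A}\rceil$ bits, where $A$ is fixed. Meaningless messages are ignored.

The rule has *accuracy* $\varepsilon_n$ if the following holds for every process in the model. One can choose the message at time $i$ as a function of $X_1,\dots,X_i$ so that the expected proportion of bad times $i\le n$ is negligible. A time is *bad* if it carries a message or if $\sup_y|g_i(y)-h^{X_i}(y)|>\varepsilon_n$.

**Lemma 4.8.** *Suppose that a rule has accuracy $\varepsilon_n$, where $\varepsilon_n\to0$ and $r_n^2=O(\varepsilon_n)$. Then $\mathcal R_n\le(1+o(1))\varepsilon_n$.*

*Proof.* Run the rule with every possible message sequence $\beta$. Call its outputs $g_i^\beta$, and put $\omega_i^\beta(y)=\exp(\int_0^yg_i^\beta)$.

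Let $\pi_1$ be the law under which each time independently carries a uniform random message with probability $1/n$. If $\beta$ contains $M$ messages, then
$$-\log\pi_1(\beta)\le2+M\big(\log n+\lceil r_n^{-A}\rceil\big).$$
With $\eta=r_n^5$, define recursively
$$\widehat h_i=\frac{\sum_\beta\pi_i(\beta)\,\omega_i^\beta g_i^\beta}{\sum_\beta\pi_i(\beta)\,\omega_i^\beta},\qquad\psi_i^\beta=\omega_i^\beta(g_i^\beta-\widehat h_i),\qquad\pi_{i+1}(\beta)=\pi_i(\beta)\big(1+\eta U_i(\psi_i^\beta)\big).$$
We have $|U_i(\psi_i^\beta)|\le C$ and $\sum_\beta\pi_i(\beta)\psi_i^\beta\equiv0$. Hence every $\pi_i$ is a probability. From $\pi_{n+1}(\beta)\le1$ and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain
$$\sum_{i=1}^nU_i(\psi_i^\beta)\le-\eta^{-1}\log\pi_1(\beta)+Cn\eta\qquad\text{for all }\beta.\tag{6}$$

Apply (6) to the random sequence in the definition of accuracy. Its function $\psi_i^\beta$ is $\mathfrak G_{i-1}$-measurable. At a time that is not bad,
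$$e^{-\varepsilon_n}\le\omega_i^\beta S^{X_i}\le e^{\varepsilon_n}.$$
By (4) and (5), at every time,
$$2\,\mathbb E\big(U_i(\psi_i^\beta)\mid\mathfrak G_{i-1}\big)\ge e^{-\varepsilon_n}\|\widehat h_i-h^{X_i}\|_2^2-e^{\varepsilon_n}\varepsilon_n^2-C\,\mathbb I_{\{i\text{ is bad}\}}.$$
Taking expectations in (6) gives
$$\frac1n\sum_{i=1}^n\mathbb E\|\widehat h_i-h^{X_i}\|_2^2\le e^{2\varepsilon_n}\varepsilon_n^2+O(r_n^5).$$
Now use (2). □

**Lemma 4.9.** *Consider the model (H1)–(H3), and fix $\delta\in(0,1)$.*

*(i) In every space there is a rule with accuracy $(L_1+\delta)(1+\delta)r_n+o(r_n)$.*

*(ii) If $\mathcal F$ is super-reflexive and $b>1$, there is a rule with accuracy*
$$\big[(\kappa_b(\mathcal F)+2\delta)(1+\delta)^{2s}L_2+\delta+o(1)\big]r_n^s.$$

*Proof.* Take $r$, $N$ and the hubs from Lemma 4.5. Assign each covered point to the first hub within distance $r$. We send no message when $X_i$ is uncovered, and the expected proportion of these times is negligible. It suffices to predict the values at $y_1,\dots,y_J$ and truncate them to $[0,L_0]$.

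(i) A message makes the rule store $X_i$ and the values $h^{X_i}(y_k)$, rounded to within $\delta r/4$. For each $k$, the rule predicts the midrange of the values stored at points within $2r$ of $X_i$. We send a message if there is no such point, or if some error exceeds $(L_1+\delta)r$.

Suppose that the true value $m$ at $y_k$ exceeds the prediction by more than $(L_1+\delta)r$. Let $m_-$ and $m_+$ be the least and greatest true values at the stored neighbours. Then
$$m>\tfrac12(m_-+m_+)+L_1r+\tfrac34\delta r,\qquad m_-\ge m-2L_1r,$$
where the second inequality follows from (H3). Hence $m>m_++\delta r$. An error of the other sign gives $m<m_--\delta r$.

Points assigned to one hub are within $2r$ of each other. For a given hub and a given $k$, the values causing messages are therefore $\delta r$-separated in an interval of length $2L_1r$. The total number of messages is $O(NJ)$, a negligible proportion of $n$.

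(ii) Put $r'=(1+\delta)r$. The rule keeps a growing list of centres, and we distinguish two cases.

*No centre lies within $r'$ of $X_i$.* We send the index of the hub $a$ of $X_i$. At the first such message for this hub, the rule sets $c_0=X_i$ and adds it to the list.

Afterwards the rule applies Lemma 4.6 in $E=\mathcal F^*$, with tolerance $\delta$, to the unknown vector
$$f=(a-c_0)/r\in\mathcal F=E^*,\qquad\|f\|\le1.$$
Its current centre for this hub is $c=c_0+r\Phi'(u)$, and $\|X_i-c\|>r'$. It selects the first $z$ in a fixed countable norming subset of the dual unit ball with $z(X_i-c)>r'$. Since $\|X_i-a\|\le r$, we have $z(a-c)>\delta r$, so $z$ gives a valid correction. The rule performs it and adds the new centre to the list.

By Lemma 4.6, each hub causes boundedly many such messages. Thus the list has $O(N)$ centres.

*Some centre lies within $r'$ of $X_i$.* Let $c$ be the oldest one, and put $z=(X_i-c)/r'$. With $\rho$ from Lemma 4.7, the ball $B(c,\rho r')$ lies in the neighbourhood of (H3). Taylor's formula gives
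$$h^{c+r'z}(y_k)=f_{c,k}(1,z)+L_2(r')^sg_{c,k}(z)+o(r_n^s),$$
uniformly for $\|z\|\le1$. Here $f_{c,k}$ is linear on $\mathbb R\times\mathcal F$ with norm at most $L_0+L_1$, and $g_{c,k}\in\mathcal T_b(\rho)$. The last term is zero for $b\le2$ and is $O(r_n^{\min(b,3)})$ for $b>2$.

For each $(c,k)$, the rule predicts $f_{c,k}$ by Lemma 4.6 with tolerance $\delta r_n^s$. It predicts $g_{c,k}$ by Lemma 4.7, and combines the two predictions as in the display. Whenever one of these $2J$ procedures needs a correction, a message says which ones do and with what signs.

The total number of messages is $O(NJr_n^{-sq})$, again a negligible proportion of $n$. At every other covered time the stated accuracy holds. □

**Lemma 4.10.** *(i) If $\mathcal F$ is not super-reflexive, the dual unit ball $\varepsilon$-shatters trees of every depth for every $\varepsilon<1$. If $\mathcal F$ has no nontrivial type, the trees can be flat.*

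*(ii) If $\mathcal F$ has nontrivial type and $b>1$, there is $\varepsilon>0$ such that every $\mathcal T_b(\rho)$ $\varepsilon$-shatters flat trees of every depth. For $b\ge2$, in Hilbert space and in $L^p[0,1]$ with $1<p\le2$, any $\varepsilon<1/2$ works.*

*Proof.* (i) Use (B2) with $m=2^D-1$ and $\delta<1-\varepsilon$. Let $f_k$ be a norming functional for the $k$-th signed sum. Each of its $m$ terms is at most one, so each is at least $1-\delta$. Thus $f_k(x_i)>\varepsilon$ for $i\le k$, and $f_k(x_i)<-\varepsilon$ for $i>k$.

Binary search identifies $k\in\{0,\dots,m\}$ through $D$ questions of the form "is $k\ge i$?". Let $\sigma$ record the answers. Take $z_t=x_i$ for the $t$-th question, $w_t=0$ and $g_\sigma=f_k$. The statement on flat trees follows from (B3) and the Hahn–Banach theorem.

(ii) Take $z_t$ and $A$ from (B4), and put $w_t=0$ and $q_\sigma(v)=\frac12\sum_t\sigma_tv_t^2$.

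For $b\ge2$, use $g_\sigma=\Gamma^{-2}q_\sigma\circ A$. Then $g_\sigma(z_t)=\sigma_t/(2\Gamma^2)$.

For $b<2$, first multiply $q_\sigma(v)$ by $\zeta(\|v\|^2)$, where $\zeta$ is smooth, equals one on $[0,1]$ and vanishes on $[4,\infty)$. The first two derivatives of the product are bounded independently of $D$ and $\sigma$. A fixed small multiple of its composition with $A$ therefore belongs to every $\mathcal T_b(\rho)$.

In Hilbert space $\Gamma=1$. In $L^p[0,1]$, take disjoint sets $E_t$ of measure $1/D$, and put $z_t=D^{1/p}\mathbb I_{E_t}$ and $(Ax)_t=D^{1-1/p}\int_{E_t}x$. For $p\le2$ we have $\|Ax\|_{\ell_2}\le\|Ax\|_{\ell_p}\le\|x\|$, so again $\Gamma=1$. □

**Lemma 4.11.** *Let $D\ge n$ and let $r$ be small. Suppose that $|m_\sigma-L_0/2|\le L_1r$ on $B(0,r)$, and that the functions $g_\sigma(z)=m_\sigma(rz)$ $\varepsilon$-shatter a tree of depth $D$. Put $z_u=0$ for $-n<u\le0$.*

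*Draw $\sigma$ and $t\in\{1,\dots,D\}$ independently and uniformly. Let $X_i=rz_{t-n-1+i}$ for $i\le n+1$. Given $(\sigma,t)$, let the $Y_i$ be independent exponential variables with rates $m_\sigma(X_i)$. Then the loss $\ell=\|\widehat h-m_\sigma(X_{n+1})\|_2^2$ of any estimator satisfies*
$$\mathbb E\ell\ge(1-Cr^2)\varepsilon^2,\qquad\mathbb P(\ell\ge\varepsilon^2)\ge\tfrac12-Cr.$$
*For a flat tree, the same holds if the positions of $X_1,\dots,X_n$ are instead independent of $(\sigma,t)$ and of each other, and uniform on $\{-n+1,\dots,D\}$.*

*Proof.* Given $\sigma$, let $W=(W_u)_{-n<u\le D}$ have independent exponential coordinates with rates $m_\sigma(rz_u)$. The data can be realized as a function of $(t,\sigma_{<t},W)$.

Each coordinate has Kullback–Leibler divergence at most $Cr^2$ from the exponential law with rate $L_0/2$. The mutual information therefore satisfies $I(\sigma;W)\le CDr^2$. Put $\theta_u=\mathbb E(\sigma_u\mid\sigma_{<u},W)$. The chain rule and Pinsker's inequality give
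$$\frac12\sum_{u=1}^D\mathbb E\theta_u^2\le\sum_{u=1}^DI(\sigma_u;W\mid\sigma_{<u})=I(\sigma;W).$$
Hence $\mathbb E\theta_t^2\le Cr^2$.

Let $v$ be $\int_0^1\widehat h-w_t$, truncated to $[-\varepsilon,\varepsilon]$. Jensen's inequality and the shattering property give $\ell\ge(\varepsilon\sigma_t-v)^2$. Condition on $(t,\sigma_{<t},W)$. This square then has mean at least $\varepsilon^2(1-\theta_t^2)$. It is at least $\varepsilon^2$ with probability at least $(1-|\theta_t|)/2$. Both bounds follow.

For the last statement, take $W=(Z_1,\dots,Z_n)$. The covariate law does not depend on $\sigma$, so $I(\sigma;W)\le Cnr^2$. The rest is unchanged. □

We now prove the theorems.

*Proof of Theorem 4.1.* The upper bounds follow from Lemmas 4.8 and 4.9 by letting $\delta\to0$. The statements about $\kappa_b$ follow from Lemma 4.10(ii) and $\kappa_b\le1/s$.

For the lower bounds, put $D=\lceil n\log n\rceil$ and define $r$ by $\phi(r)=1/(D+n)$. Then $r\sim r_n$.

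In case (i), fix $\varepsilon<1$. Take a tree of depth $D$ and functionals $g_\sigma$ from Lemma 4.10(i), and set
$$m_\sigma(x)=L_0/2+L_1g_\sigma(x).$$
In case (ii), fix $0<\varepsilon<\kappa_b(\mathcal F)$. Take a tree of depth $D$ that is $\varepsilon$-shattered by $\mathcal T_b(2\tau/r)$, and set
$$m_\sigma(x)=L_0/2+L_2r^sg_\sigma(x/r).$$
By the choice of $\tau$, the hazards $h^x(y)=m_\sigma(x)$ satisfy the bounds in (H3) on $\{\|x\|<2\tau\}$. They satisfy the hypotheses of Lemma 4.11 with margins $\varepsilon L_1r$ and $\varepsilon L_2r^s$, respectively.

Let $(T_i)$ be the following stationary Markov chain on the cycle $\{-n+1,\dots,D\}$. With probability $1-n^{-2}$ it moves to the next position. Otherwise it jumps to a uniform position. Put
$$X_i=rz_{T_i},\qquad Y_i=\xi_i/m_\sigma(X_i),$$
where the $\xi_i$ are independent standard exponential variables, independent of the chain. For each $\sigma$ this process is stationary and ergodic, and satisfies (H2) and (H3).

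To check (H1), consider a ball centred in the support.

- If its radius is at most $r$, its mass is at least $1/(D+n)=\phi(r)$.
- If its radius lies between $r$ and $2r$, it contains the origin. Its mass is then at least $n/(D+n)\ge\phi(2r)$.
- If its radius is at least $2r$, its mass is one.

So (H1) holds even with $\chi=0$.

With probability tending to one, no jump occurs between times $1$ and $n+1$, and $T_{n+1}\ge1$. Draw $\sigma$ uniformly and condition on this event. We obtain the experiment of Lemma 4.11. The maximal risk is therefore at least $(1-o(1))\varepsilon L_1r_n$ in case (i), and at least $(1-o(1))\varepsilon L_2r_n^s$ in case (ii). Let $\varepsilon$ increase to $1$ or to $\kappa_b(\mathcal F)$. □

*Proof of Theorem 4.2.* Let $M$ be the number of centres created. They are more than $4r_n$ apart, so a ball of radius $2r_n$ contains at most one. Lemma 4.5 with $\delta=1$ shows that $\mathbb EM/n$ is negligible.

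Let $f_{c,k}(1,z)$ be the first-order Taylor polynomial of $z\mapsto h^{c+h_Kz}(y_k)$. For the centre $c$ used at time $i$, put $g_i(y)=f_{c,k}(z_i)$ on $I_k$. Then
$$\|f_{c,k}\|\le L_0+L_1,\qquad\sup_y|g_i(y)-h^{X_i}(y)|\le Cr_n^s.$$

The potential $\sum_{c,k}[\Phi(u_{c,k})-f_{c,k}(u_{c,k})]$ starts at zero and is at least $-CJM$. By (3), it increases at time $i$ by at most $\lambda U_i(\widetilde h_i-g_i)+CJ\lambda^p$. Hence
$$\sum_{i=1}^nU_i(g_i-\widetilde h_i)\le CJM/\lambda+CnJ\lambda^{p-1}.$$
Truncation gives $(\widehat h_i-\widetilde h_i)(h^{X_i}-\widehat h_i)\ge0$. By (4) and (5),
$$2\,\mathbb EU_i(g_i-\widetilde h_i)\ge e^{-L_0}\,\mathbb E\|\widehat h_i-h^{X_i}\|_2^2-Cr_n^{2s}.$$
Now $J\lambda^{p-1}=r_n^5$, and $J\,\mathbb EM/(n\lambda)$ is negligible. Inequality (2) completes the proof. □

*Proof of Theorem 4.3.* For the lower bounds, repeat the construction in the proof of Theorem 4.1. Use the flat trees of Lemma 4.10, independent uniform positions $T_i$, and the last statement of Lemma 4.11. If $\mathcal F$ has no nontrivial type, the upper bound follows from Theorem 4.1(i).

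Suppose that $\mathcal F$ has type $p>1$. Take $N$ from Lemma 4.5 with $\delta=1$, and use $X_1,\dots,X_N$ as centres. Assign each point to the first centre within $2r_n$, if there is one.

Let $\mathcal M$ be the following class of functions $m(x,y)$. On the cell of $c$, and for $y\in I_k$, the function is the truncation to $[0,L_0]$ of $f_{c,k}(1,(x-c)/2r_n)$, for some linear $f_{c,k}$ of norm at most $L_0+L_1$. Outside the cells it is zero. By Taylor's formula and Lemma 4.5, the best member of $\mathcal M$ has expected integrated squared error $O(r_n^{2s})$.

On the remaining observations, minimize the empirical mean of
$$\int_0^{Y\wedge1}m(X,y)^2dy-2m(X,Y)\mathbb I_{\{Y\le1\}}.$$
For measurability, do this to within $1/n$ over a countable pointwise dense subclass. Up to a constant, the expectation of this contrast is $\mathbb E\int S^X(m-h^X)^2dy$.

The contrast is a sum over cells and intervals. Each summand is a Lipschitz function of the corresponding affine value and vanishes at zero. Consider one interval and one cell containing $n_c$ observations. Symmetrization, the contraction inequality [18, Theorem 4.12] and type $p$ bound the expected supremum of its centred sum by $C\,\mathbb En_c^{1/p}$. By Hölder's inequality, the expected excess contrast is at most
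$$CJ(N/n)^{1-1/p}+1/n,$$
which is negligible. Thus $\mathcal R_n^{\rm ind}=O(r_n^s)$. The statements about the ratio follow from Theorem 4.1. □

*Proof of Theorem 4.4.* Choose increasing integers $n_j\ge2^{j+1}$, with $n_1$ large and $a_{n_j}\le4^{-j}$. Define $\rho_j$ by $\phi(\rho_j)=2^{-j}/(2n_j)$. Then $\rho_j\ge2^{-1/\gamma}r_{n_j}$.

By Lemma 4.10(i), take for each $j$ a tree $(z^j_t)$ of depth $n_j$ that is $\frac12$-shattered by functionals $g^j_{\sigma^j}$ of norm at most one. For $\sigma=(\sigma^j)_{j\ge1}$, put
$$h^x(y)=L_0/2+L_1\sum_{j\ge1}2^{-j}g^j_{\sigma^j}(x).$$

The state space is the disjoint union of the cycles $\{-n_j+1,\dots,n_j\}$. Give each state of cycle $j$ the mass $2^{-j}/(2n_j)$. In that cycle the chain jumps with probability $n_j^{-2}$, and otherwise advances by one position. A jump lands at a state with probability proportional to its mass times its jump probability. The stated masses are stationary and all transition probabilities are positive. The chain is therefore absolutely regular [7, Theorem 3.2].

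At position $t$ of cycle $j$, the covariate is $\rho_jz^j_t$, with $z_t^j=0$ for $t\le0$. The responses are generated as before, which preserves absolute regularity.

Each covariate value from cycle $j$ has mass at least $\phi(\rho_j)$ and lies within $\rho_j$ of the origin. The origin has mass at least $1/2\ge\phi(2\rho_1)$, and the support has diameter at most $2\rho_1$. Hence (H1) holds, as do (H2) and (H3).

Let $A_j$ be the event that the chain runs in cycle $j$ without a jump from time $1$ to time $n_j+1$, and ends at a positive position. Then $\mathbb P(A_j)\ge2^{-j-2}$. Put $\varepsilon_j=2^{-j-1}L_1\rho_j$. Let $V_j(\sigma)$ be the probability, given $A_j$, that the loss at sample size $n_j$ is at least $\varepsilon_j^2$.

Draw all the signs independently and uniformly, and condition on $(\sigma^l)_{l\ne j}$. The other functionals can then be absorbed into the thresholds $w_t$ of tree $j$. Lemma 4.11 gives $\mathbb EV_j\ge1/3$. Since $V_j\le1$, Fatou's lemma gives $\mathbb E\limsup_jV_j\ge1/3$.

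Some $\sigma$ therefore has $V_j(\sigma)\ge1/4$ infinitely often. At these sample sizes its risk is at least
$$2^{-j/2-2}\varepsilon_j\ge C^{-1}2^{-3j/2}r_{n_j}.$$
This exceeds $a_{n_j}r_{n_j}$ for large $j$. □

**Remark 4.1.** When $\chi=0$, the time-averaged error also obeys an almost complete bound, the mode of convergence used in [4]. For the estimates built from Lemmas 4.8 and 4.9, and every $\delta'>0$,
$$\sum_n\mathbb P\Big(\frac1n\sum_{i=1}^n\|\widehat h_i-h^{X_i}\|_2^2>(1+\delta')\varepsilon_n^2\Big)<\infty.$$
Indeed, all $n$ covariates are covered except with probability $n^{-2}$, and the bounds on the number of messages are deterministic. By Azuma's inequality, the sum in (6) is within $nr_n^5$ of the sum of its conditional means, except with probability $2\exp(-nr_n^{10}/C)$.

## 5. Examples

Suppose that, for small $r$, a set of mass at least $1-\exp(-cr^{-\gamma})$ is covered by $\exp(Cr^{-\gamma})$ balls of radius $r/2$. Those balls whose mass is below $\exp(-2Cr^{-\gamma})$ have total mass at most $\exp(-Cr^{-\gamma})$. Hence (H1) holds with $C_0=2C$ and a suitable $\chi$.

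This covers every law on the compact sets considered in [21]. By [28, Theorem 2.1], it also covers every centred Gaussian law with $-\log\phi_0(r)=O(r^{-\gamma})$. For Brownian curves in $L^2[0,1]$ we may take $\gamma=2$. Under (H2) and (H3) with $b\ge2$, Theorem 4.2 then gives the risk $O(1/\log n)$, whatever the ergodic dependence between the curves.

Table 1 collects the minimax risks. The constant for independent data in its first row follows from the flat trees of Lemma 4.10(ii).

TABLE 1. Minimax risks under (H1)–(H3), for $b\ge2$

| Space | Independent data | Ergodic data |
|---|---|---|
| Hilbert space; $L^p$, $1<p\le2$ | $\sim L_2r_n^2/2$ | $\sim L_2r_n^2/2$ |
| $L^p$, $2<p<\infty$ | $\asymp r_n^2$ | $\sim\kappa_b(L^p)L_2r_n^2$ |
| James's nonreflexive space of type 2 | $\asymp r_n^2$ | $\sim L_1r_n$ |
| $L^1[0,1]$, $C[0,1]$ | $\sim L_1r_n$ | $\sim L_1r_n$ |

In the third row, accuracy $\varepsilon$ requires $\log n\asymp\varepsilon^{-\gamma/2}$ with independent data, and $\log n\asymp\varepsilon^{-\gamma}$ with ergodic data.

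## 6. Conclusion

Under (H1)–(H3), local linear fitting improves the Lipschitz rate for functional ergodic data exactly in super-reflexive spaces, and higher-order fitting cannot improve the rate further. In those spaces dependence has no effect on the rate. In spaces of nontrivial type that are not super-reflexive, dependence removes the entire benefit of smoothness.

The lower bounds are worst cases over the covariate law, so a particular law may allow faster rates. The estimator attaining the exact constant is not computationally efficient, whereas the recursive estimator is only shown to attain the rate. We have not treated polynomial small ball probabilities, or evaluated $\kappa_b$ beyond the cases in Theorem 4.1.
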